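# INSTANCE OPTIMAL DISCRETIZATION STRATEGIES FOR GLOBAL OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nonconvex, finite horizon optimal control problems with a compact control set and no state constraints. The dynamics and running cost have known Hölder smoothness $\tau\ge1$ and can be learned only by evaluation at points $(t,x)$. We present a master discretization algorithm which brackets the global optimal value with any prescribed linear rate. On each individual problem and at every accuracy, its number of evaluations is within a constant factor of the least number with which any error-free method can bracket that value. This holds when the data satisfy their a priori bounds with a margin and either the running cost is among the unknowns, or the cost is a smooth terminal cost with no critical point near the reachable set. We identify the least number as a quantization number of occupation measures. For control-affine systems with quadratic control cost and Lipschitz first derivatives, it is of the order needed for one integration of the dynamics, from almost every initial state. For steering to a reachable target in two or more dimensions, no deterministic method achieves a constant factor. Only evaluations are counted, and the constants depend on the dimension.

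## KEY WORDS

optimal control, adaptive discretization, global optimization, instance optimality, linear convergence.

## 1. INTRODUCTION

An algorithm for an optimal control problem must decide where, when and how finely to discretize. Polak and He [Pol.1] showed that discretization can be refined automatically without harming the rate constant of a first-order method, and argued from this that adaptive discretization is cheaper than fixed discretization. Their theorems count iterations. Total work was studied later, for particular families of policies and for minimax problems, in [Roy.1]. This leaves a basic question: what is the least work with which a *given* optimal control problem can be solved, and is there one strategy that attains it on all problems? We answer this question, with work measured in evaluations of the dynamics and running cost. We use neither the convexity nor the uniformly positive controllability Gramian through which [Pol.1] reaches a global minimum.

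There are two relevant lines of earlier work. The first concerns grids for dynamic programming. It includes a multigrid method that is optimal in the worst case for discrete time stochastic control [Cho.1], refinement by local indicators [Gru.1, Mun.1, Gol.1], and multilevel methods confined to a tube of nearly optimal trajectories [Aki.1, Aki.2]. The last two papers are the closest to ours in subject. They bound arithmetic work from above, under growth assumptions on the value function.

The second line supplies matching upper and lower bounds on each instance. For the certified maximization of a Lipschitz function $\phi$ of $d$ variables, the number of evaluations is of the order of $\int(\max\phi-\phi+\varepsilon)^{-d}$. This was shown in [Han.1] for $d=1$, in [Bac.1] up to a logarithm, and in [Zha.1] without the logarithm. Nearly matching bounds for finite deterministic decision processes with noisy rewards appear in [Tir.1]. We know of no such result for the control of differential equations. There, errors accumulate along trajectories and displace them, and many trajectories share each evaluation. Example 4.1 shows that resolving all nearly optimal points, as one does in the static case, can be wasteful by a power of $\varepsilon$ that grows with the dimension.

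In Section 2, we present a refinement rule and compare the meshes it produces with arbitrary point sets. The rule adapts the primal-dual pricing used for covering problems in [Bar.1, Kou.1]. The idea of weighting a local error by the occupation of a cell is found in the influence heuristic of [Mun.1]. In Section 3, we build the rule into a linearly converging master algorithm and prove our main result, Theorem 3.2. Under Assumption 3.1, the algorithm uses at most a constant times the number of evaluations required by any method that never errs, even a method designed for the problem at hand. In Section 4, we evaluate this number for several classes of problems. In Section 5, we show that the conclusion fails when a target can be reached.

We use the following notation. The symbol $|\cdot|$ denotes the maximum norm, in which distances are measured, $|\cdot|_2$ denotes the Euclidean norm, and $\#$ denotes cardinality. We fix $n\ge1$ and $\tau\ge1$, and let $d\triangleq n+1$, $Z\triangleq[0,1]^d$. A *path* is a curve $z(t)=(t,x(t))\in Z$, $t\in[0,1]$, with $x(\cdot)$ 1-Lipschitz. We write $\int_z\phi\triangleq\int_0^1\phi(z(t))\,dt$. The letter $P$ always denotes a nonempty finite subset of $Z$, and $\rho_P(z)\triangleq\operatorname{dist}(z,P)$. Note that the $\tau$-th power of a 1-Lipschitz function with values in $[0,1]$ is $\tau$-Lipschitz. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$, $\tau$, and the parameters $K$, $\eta$ of Section 3.

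## 2. MESH SELECTION PROBLEMS

Interpolation on a cube of side $s$ produces an error of order $s^\tau$. Hence we begin with the problem of constructing a small partition of $Z$ for which the integral of this error is small along each of many paths.

We take dyadic cubes to be half-open, except at the upper faces of $Z$, so that each generation partitions $Z$. A cube $Q$ has side $s(Q)$, and $Q^+\triangleq\{z\in Z\mid \operatorname{dist}(z,Q)\le s(Q)\}$. To *split* a cube is to replace it by its $2^d$ children. A *mesh* $T$ is a finite partition of $Z$ into dyadic cubes, called cells. Let $s_T(z)$ be the side of the cell containing $z$. Let $S(T)$ be the set of cubes that must be split to obtain $T$ from $\{Z\}$, so that $\#T=1+(2^d-1)\#S(T)$.

Our first lemma shows that, along paths, meshes are as efficient as arbitrary point sets.

**Lemma 2.1:** For every $P$ and $\kappa\in(0,1]$, there is a mesh $T$ such that $\#T\le C\kappa^{-d/\tau}\#P$ and

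$$\int_z s_T^\tau\le\kappa\int_z\rho_P^\tau\quad\text{for every path } z. \tag{2.1}$$

**Proof:** Call a dyadic cube $Q$ *crowded* if $Q^+$ contains two points of $P$ at distance at least $s(Q)/4$.

First we count the crowded cubes, using the farthest point ordering of [Gon.1]. Choose $p_1\in P$ and set $r_1=\infty$. For $i>1$, let $p_i$ be a point of $P$ farthest from $\{p_1,\dots,p_{i-1}\}$, and let $r_i$ be that distance. The $r_i$ are nonincreasing, and for every $r>0$, each point of $P$ is at distance less than $r$ from $\{p_i\mid r_i\ge r\}$.

Let $Q$ be crowded, with side $s$, and take $r=s/8$. The two points in the definition have distinct neighbors $p_j,p_i$ in this set, say with $j<i$. Both are within $9s/8$ of $Q$, and hence $s/8\le r_i\le|p_i-p_j|\le4s$. A given index $i$ can serve in this way for at most $C$ cubes. Hence there are at most $C\#P$ crowded cubes.

Starting from $\{Z\}$, split crowded cells until none remains. The resulting mesh $T'$ has at most $C\#P$ cells. Fix a path $z$, and let $Q\in T'$ be a cell of side $s$ which the path meets at a time $t_0$. Since $Q$ is not crowded, the time coordinates of $P\cap Q^+$ lie in an interval $I$ of length $s/4$. The set

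$$A_Q\triangleq\{t\in[0,1]\mid |t-t_0|\le s/2,\ \operatorname{dist}(t,I)\ge s/16\}$$

has measure at least $s/2-3s/8=s/8$. For $t\in A_Q$,

$$\operatorname{dist}(z(t),Q)\le s/2,\qquad s/16\le\rho_P(z(t))\le5s. \tag{2.2}$$

The lower bound holds because points of $P\cap Q^+$ differ from $z(t)$ by at least $s/16$ in time, while points outside $Q^+$ are at least $s/2$ away. The upper bound holds because either $Q=Z$ or the parent of $Q$ is crowded.

By (2.2), each $t$ belongs to at most $C$ of the sets $A_Q$. The path spends time at most $s(Q)$ in $Q$. Summing over the cells that it meets, we obtain

$$\int_z s_{T'}^\tau\le\sum_Q s(Q)^{\tau+1}\le 8\cdot16^\tau\sum_Q\int_{A_Q}\rho_P(z(t))^\tau dt\le C\int_z\rho_P^\tau .$$

Finally, split all cells $m$ times, where $m\ge0$ is the least integer with $2^{-m\tau}C\le\kappa$. ■

The following rule acts on a mesh whose cells carry counters $w(Q)\in[0,1)$. Initially $T=\{Z\}$ and $w(Z)=0$.

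**Refinement Rule 2.1:**

*Data:* A path $z$.

*Step 1:* For each $Q\in T$, compute $e(Q)=s(Q)^\tau\operatorname{meas}\{t\mid z(t)\in Q\}$.

*Step 2:* Compute $\lambda=\min\{(1-w(Q))/e(Q)\mid e(Q)>0\}$, and add $\lambda e(Q)$ to every $w(Q)$.

*Step 3:* Split each cell whose counter equals 1, and give its children zero counters. ■

**Lemma 2.2:** Suppose that Rule 2.1, applied in turn to paths $z_1,\dots,z_m$, produces the multipliers $\lambda_1,\dots,\lambda_m$ and the mesh $T$. Let $E_j$ be the integral along $z_j$ of the $\tau$-th power of the cell size just before the $j$-th application. If, for some $P$ and $\Lambda\ge1$,

$$\sum_j\lambda_j\int_{z_j}\rho_P^\tau\le\Lambda\sum_j\lambda_jE_j, \tag{2.3}$$

then $m<\#T\le C\Lambda^{d/\tau}\#P$.

**Proof:** Each application splits a cell, so $m<\#T$. The total amount added to the counters is $\Sigma\triangleq\sum_j\lambda_jE_j$. Every cube in $S(T)$ has received 1, and hence $\#S(T)\le\Sigma$.

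Let $T^*$ be given by Lemma 2.1 with $\kappa=1/(2\Lambda)$. No cube ever receives more than 1, so the cubes in $S(T^*)$ have received at most $\#S(T^*)$ in all. Any other dyadic cube $Q$ lies in a cell of $T^*$, so that $s(Q)\le s_{T^*}$ on $Q$. These other cubes have therefore received at most $\sum_j\lambda_j\int_{z_j}s_{T^*}^\tau$, which is at most $\Sigma/2$ by (2.1) and (2.3). Consequently $\#S(T)\le\Sigma\le2\#S(T^*)$. ■

## 3. OPTIMAL CONTROL PROBLEMS

Let $U$ be a compact metric space and let $X_0\subset[1/3,2/3]^n$ be nonempty. A *process* is a pair $\gamma=(\xi,u)$, with $\xi\in X_0$ and $u:[0,1]\to U$ measurable. We consider the problems

$$\mathbf{OCP}:\quad V(\xi)\triangleq\inf_u J(\xi,u),\qquad J(\gamma)\triangleq g(x_\gamma(1))+\int_0^1\ell(t,x_\gamma(t),u(t))\,dt, \tag{3.1a}$$

$$\dot x_\gamma(t)=f(t,x_\gamma(t),u(t)),\qquad x_\gamma(0)=\xi . \tag{3.1b}$$

We write $z_\gamma(t)\triangleq(t,x_\gamma(t))$, and call $R(\gamma)\triangleq J(\gamma)-V(\xi)$ the *regret* of $\gamma$. The set $X_0$ may be a single point, or a region on which the value function is wanted.

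The unknown data form a map $a:Z\to\mathbf B$, defined by $a(t,x)=(f(t,x,\cdot),\ell(t,x,\cdot))$. Here $\mathbf B$ is a closed subspace of $C(U;\mathbb R^n\times\mathbb R)$, with the supremum norm, which records what is known about the dependence on $u$. When $U$ is finite, or the data are polynomials of given degree in $u$, the value $a(t,x)$ is a finite list of numbers.

Write $\tau=\tau_0+\beta$, with $\tau_0$ an integer and $\beta\in(0,1]$. Let $\|a\|_\tau$ be the largest of the supremum norms of the partial derivatives of orders $0,\dots,\tau_0$ and the $\beta$-Hölder constants of those of order $\tau_0$. We call the list of these derivatives at a point the *jet* of $a$ there. For a given $K\ge1$, we assume that $g$ is $K$-Lipschitz on $[0,1]^n$ and that $a$ belongs to

$$\mathbf A\triangleq\{a:Z\to\mathbf B\mid \|a\|_\tau\le K,\ |f|\le1/6\}. \tag{3.2}$$

For bounded dynamics and a bounded set of initial states, the numerical bounds can be met by scaling $t$ and $x$. All members of $\mathbf A$ are $dK$-Lipschitz, and their trajectories remain in $[1/6,5/6]^n$. Everything except $a$ is known. We write $V_a$ when the data must be shown.

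Let $\varepsilon\in(0,1)$. A *certified method* evaluates the jet of $a$ at one or more adaptively chosen points, and then returns, for each $\xi\in X_0$, an interval of length at most $\varepsilon$ containing $V_a(\xi)$. It must do so for every $a\in\mathbf A$. It may be randomized, provided that every run is correct.

We say that $P$ is an *$\varepsilon$-certificate* for $a$ if $|V_{a'}-V_a|\le\varepsilon$ on $X_0$ for every $a'\in\mathbf A$ with the same jets as $a$ on $P$. A method cannot distinguish such an $a'$ from $a$. Hence the points used by any certified method form an $\varepsilon$-certificate.

We will compare three numbers:

(a) $N(a,\varepsilon)$ is the least cardinality of an $\varepsilon$-certificate for $a$.

(b) $M(a,\varepsilon)$ is the least cardinality of a mesh $T$ such that

$$\int_{z_\gamma}s_T^\tau\le R(\gamma)+\varepsilon\quad\text{for every process }\gamma. \tag{3.3a}$$

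(c) $D(a,\varepsilon)$ is the least $m$ such that, for every randomly chosen process $\gamma$ (with $R(\gamma)$ and $z_\gamma$ measurable), there is a nonrandom $P$ with $\#P\le m$ and

$$\mathbb E\int_{z_\gamma}\rho_P^\tau\le\mathbb E R(\gamma)+\varepsilon. \tag{3.3b}$$

Thus $N$ bounds the work of every certified method from below, and $M$ is the value of a semi-infinite covering problem. The left side of (3.3b) is the quantization error of order $\tau$ [Gra.1] of the mean occupation measure of $\gamma$. Hence $D$ measures the cost of *simulating* the hardest randomized strategy, to an accuracy equal to its own regret plus $\varepsilon$. Both $M$ and $D$ are nonincreasing in $\varepsilon$. Taking one point in each cell, and then considering a uniform mesh, we see that

$$D(a,\varepsilon)\le M(a,\varepsilon)\le2^d\varepsilon^{-d/\tau}. \tag{3.4}$$

The definitions (b), (c) and the bound (3.4) will also be used with $\varepsilon=1$.

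Our algorithm works with interpolants of $a$. For a mesh $T$, let $h_T(z)\triangleq\inf_{z'\in Z}\{s_T(z')+|z-z'|\}$. This function is 1-Lipschitz, and $0<h_T\le s_T\le1$.

**Lemma 3.1:** Let $\theta\in(0,1)$. For every mesh $T$ one can construct, from values of $a$, a map $\hat a=(\hat f,\hat\ell):Z\to\mathbf B$ such that

$$\|\hat a(z)-a(z)\|\le\theta h_T(z)^\tau\quad\text{for all }z\in Z. \tag{3.5}$$

For a sequence of successively refined meshes ending with $T$, all these constructions together use at most $C_\theta\#T$ evaluations, where $C_\theta$ depends only on $n,\tau,K,\theta$.

**Proof:** Say that two cubes touch if their closures meet. The dyadic cubes which touch a member of $S(T)$ of their own size form a set closed under taking parents. This set is therefore $S(T')$ for a mesh $T'$, and $\#S(T')\le3^d\#S(T)$.

Let $z\in Q\in T'$ and $s=s(Q)$. If $|z'-z|<s$, then $z'$ lies in a cube of side $s$ which touches $Q$. That cube is not in $S(T)$, and so $s_T(z')\ge s$. Hence $h_T(z)\ge s$.

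Divide each cell of $T'$ into $q^d$ equal cubes. On each of these, interpolate $a$ on a fixed tensor grid by a polynomial of degree $\tau_0$ in each variable. Interpolation reproduces the Taylor polynomial, so the error on $Q$ is at most $C(s/q)^\tau$. This gives (3.5) for a suitable $q$. The cells arising from earlier meshes all belong to $S(T')\cup T'$, and each needs to be sampled only once. ■

Next we discretize the interpolated problem. Let $\theta,\Delta\le1/24$, with $1/\Delta$ an integer, and let $t_i=i\Delta$. A *discrete process over* $\gamma=(\xi,u)$ consists of $\gamma$ together with points $\hat x_0,\dots,\hat x_{1/\Delta}$ of the lattice $\Delta^2\mathbb Z^n$, where $\hat x_0$ is a fixed nearest lattice point to $\xi$ and

$$\Big|\hat x_{i+1}-\hat x_i-\int_{t_i}^{t_{i+1}}\hat f(t_i,\hat x_i,u(t))\,dt\Big|\le\Delta^2 . \tag{3.6a}$$

Its cost is

$$\hat J\triangleq g(\hat x_{1/\Delta})+\sum_i\int_{t_i}^{t_{i+1}}\hat\ell(t_i,\hat x_i,u(t))\,dt. \tag{3.6b}$$

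Let $\hat z$ be the polygon through the points $(t_i,\hat x_i)$. Its state component has speed at most $1/4$, so $\hat z$ stays in $Z$ and is a path. There is at least one discrete process over every $\gamma$.

**Lemma 3.2:** There is a $C_0\ge2$, depending only on $n,\tau,K$, such that every discrete process over $\gamma$ satisfies

$$\max_t|\hat z(t)-z_\gamma(t)|+|\hat J-J(\gamma)|\le C_0\Big(\theta\int_{z_\gamma}h_T^\tau+\Delta\Big). \tag{3.7}$$

**Proof:** Let $e(t)=|\hat z(t)-z_\gamma(t)|$. For $t\in[t_i,t_{i+1}]$ we have $|\hat z(t_i)-z_\gamma(t)|\le e(t)+\Delta$. By (3.5) and the Lipschitz continuity of $a$ and $h_T^\tau$,

$$\|\hat a(\hat z(t_i))-a(z_\gamma(t))\|\le\theta h_T(z_\gamma(t))^\tau+(\tau+dK)(e(t)+\Delta). \tag{3.8}$$

The rounding errors and the last incomplete step contribute at most $3\Delta$ to $e(t)$. Hence $e(t)$ is at most $3\Delta$ plus the integral over $[0,t]$ of the right side of (3.8). Gronwall's inequality gives the bound on $e$. The bound on the cost follows from (3.8) and the Lipschitz continuity of $g$. ■

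We can now state the master algorithm.

**Adaptive Discretization Algorithm 3.1 (for OCP):**

*Data:* $\eta\in(0,1)$, $\sigma=\eta/(8\tau)$, $\theta=\sigma/(2C_0)$.

*Step 0:* Set $k=0$, $T=\{Z\}$, $w(Z)=0$.

*Step 1:* Set $\varepsilon_k=\eta^k$, $T_k=T$, and $\Delta=1/\lceil1/(\theta\varepsilon_k)\rceil$. Construct $\hat a$ from $T_k$. Compute the least cost $\hat V_k(\xi)$ of a discrete process with initial state $\xi$, and a control $u_{k,\xi}$ which attains it.

*Step 2:* Keeping $\hat a$ and $\Delta$ fixed, apply Rule 2.1 to the path $\hat z$ of any discrete process such that

$$\int_{\hat z}s_T^\tau>\frac\eta2\,\big[\hat J-\hat V_k(\xi)+\varepsilon_k\big]. \tag{3.9}$$

Repeat, with the updated $T$, until there is no such discrete process.

*Step 3:* Retain $T$ and its counters, replace $k$ by $k+1$, and go to Step 1. ■

**Remark 3.1:** Only Step 1 evaluates $a$, in a single batch and without derivatives. The pair of integrals over one step in (3.6a), (3.6b) ranges over $\Delta$ times the convex hull of the compact set $\hat a(t_i,\hat x_i)(U)$. Hence the minimum in Step 1 is attained by a piecewise constant control. Both that minimization and the test (3.9) are shortest path problems in an acyclic graph with $O(\Delta^{-2n-1})$ nodes. We make no optimality claim for this arithmetic. ■

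**Theorem 3.1:** Let $a\in\mathbf A$. Then every iteration of Algorithm 3.1 is finite, and:

(i) For all $k$ and $\xi\in X_0$, both $V(\xi)$ and $J(\xi,u_{k,\xi})$ lie in the interval of length $\eta^k$ centered at $\hat V_k(\xi)$.

(ii) For $\varepsilon\in(0,1)$, let $W(a,\varepsilon)$ be the total number of evaluations made through the first iteration with $\eta^k\le\varepsilon$. Then

$$W(a,\varepsilon)\le C\,D(a,\varepsilon). \tag{3.10}$$

**Proof:** We show by induction that iteration $k$ is reached and that

$$\int_{z_\gamma}h_{T_k}^\tau\le R(\gamma)+\varepsilon_k\quad\text{for every }\gamma. \tag{3.11}$$

This is clear for $k=0$. Suppose that it holds for the indices $0,\dots,k$.

*Accuracy.* By (3.7) and (3.11), every discrete process of iteration $k$ satisfies

$$\max_t|\hat z(t)-z_\gamma(t)|+|\hat J-J(\gamma)|\le\sigma[R(\gamma)+\varepsilon_k]. \tag{3.12}$$

In particular, $\hat J\ge V(\xi)+(1-\sigma)R(\gamma)-\sigma\varepsilon_k$. Applying (3.12) also to processes with $R(\gamma)\to0$, we obtain $|\hat V_k(\xi)-V(\xi)|\le\sigma\varepsilon_k$. It follows that $R(\xi,u_{k,\xi})\le2\sigma\varepsilon_k/(1-\sigma)$. Since $\sigma\le1/8$, this proves (i) for the index $k$. It also shows that

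$$\tfrac34[R(\gamma)+\varepsilon_k]\le\hat J-\hat V_k(\xi)+\varepsilon_k\le\tfrac54[R(\gamma)+\varepsilon_k]. \tag{3.13}$$

*Size of the mesh.* Consider any moment in Step 2 of iteration $k$ at which $T\ne\{Z\}$. Let $\hat z_1,\dots,\hat z_m$ be all the paths to which Rule 2.1 has been applied since Step 0, with $\lambda_j,E_j$ as in Lemma 2.2. Suppose that $\hat z_j$ lies over $\gamma_j$ and was used in iteration $k_j\le k$, and put $r_j=R(\gamma_j)+\varepsilon_{k_j}$. By (3.9), (3.12) and (3.13), applied in iteration $k_j$,

$$E_j>\tfrac{3\eta}8r_j,\qquad\max_t|\hat z_j(t)-z_{\gamma_j}(t)|\le\sigma r_j. \tag{3.14}$$

Apply (3.3b), with $\varepsilon=\varepsilon_k$, to the random process which equals $\gamma_j$ with probability proportional to $\lambda_j$. We obtain a set $P$ such that $\#P\le D(a,\varepsilon_k)$ and $\sum_j\lambda_j\int_{z_{\gamma_j}}\rho_P^\tau\le\sum_j\lambda_jr_j$. Since $\rho_P^\tau$ is $\tau$-Lipschitz, (3.14) yields

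$$\sum_j\lambda_j\int_{\hat z_j}\rho_P^\tau\le(1+\tau\sigma)\sum_j\lambda_jr_j\le\frac3\eta\sum_j\lambda_jE_j. \tag{3.15}$$

By Lemma 2.2, $m<\#T\le C\,D(a,\varepsilon_k)$. Hence Step 2 terminates, and

$$\#T_{k+1}\le C\,D(a,\varepsilon_k). \tag{3.16}$$

*Contraction.* Given $\gamma$, take a discrete process of iteration $k$ over it. The test (3.9) fails for $T=T_{k+1}$. Hence, by (3.12) and (3.13),

$$\int_{z_\gamma}h_{T_{k+1}}^\tau\le\int_{\hat z}s_{T_{k+1}}^\tau+\tau\sigma[R(\gamma)+\varepsilon_k]\le\Big(\frac{5\eta}8+\frac\eta8\Big)[R(\gamma)+\varepsilon_k]\le R(\gamma)+\varepsilon_{k+1}.$$

This completes the induction. Finally, if $\varepsilon_{k+1}\le\varepsilon<\varepsilon_k$, then (3.10) follows from Lemma 3.1, (3.16) and the monotonicity of $D$. ■

We turn to the lower bound. As in [Bac.1], we perturb the data away from the evaluation points, and this requires a margin. In addition, the perturbation must be able to affect the cost.

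**Assumption 3.1:** For some $\delta\in(0,1/6]$, the data satisfy

$$\|a\|_\tau\le K-\delta,\qquad|f|\le1/6-\delta, \tag{3.17}$$

and one of the following holds.

(i) *Unknown running cost.* The space $\mathbf B$ contains the constant function $(0,1)$.

(ii) *Terminal cost without critical points.* We have $\ell=0$, and $\mathbf B$ contains the constant functions $(v,0)$, $v\in\mathbb R^n$. The function $g$ is continuously differentiable, with $\sum_i|\partial_ig|\ge\delta$ at all points within distance $\delta$ of an end point $x_\gamma(1)$.

(iii) *A target which is missed.* We have $\ell=0$, and $\mathbf B$ is as in (ii). The function $g$ is the distance to a nonempty closed set, and $V(\xi)>\varepsilon$ for all $\xi\in X_0$. ■

In cases (ii) and (iii), $\mathbf B$ may force $\ell=0$ throughout $\mathbf A$, so that only the dynamics are unknown, as in the terminal cost problem of [Pol.1].

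**Lemma 3.3:** For every $P$ there is a function $b:Z\to[0,1]$ with zero jets on $P$, such that $\|b\|_\tau\le1$ and $b\ge c\rho_P^\tau$.

**Proof:** By the regularized distance theorem [Ste.1, Ch. VI, Theorem 2], there is a function $\tilde\rho$, smooth off $P$, such that $c\rho_P\le\tilde\rho\le C\rho_P$ and its derivatives of order $j$ are bounded by $C_j\rho_P^{1-j}$. The constants do not depend on $P$. Hence the derivatives of $\tilde\rho^\tau$ of order $j\le\tau_0+1$ are bounded by $C\rho_P^{\tau-j}$. Thus $\tilde\rho^\tau$ is $\tau_0$ times continuously differentiable, with zero jets on $P$.

It remains to bound the increment of a derivative of order $\tau_0$ between $z$ and $z'$. If $|z-z'|\le\rho_P(z)/2$, the mean value theorem gives $C\rho_P(z)^{\beta-1}|z-z'|\le C|z-z'|^\beta$. Otherwise $\rho_P\le3|z-z'|$ at both points, and the bound $C\rho_P^\beta$ suffices. Take $b=c\tilde\rho^\tau$. ■

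**Lemma 3.4:** Suppose that (3.17) holds and that $\mathbf B$ contains the constants $(v,0)$. There is a $c_1\in(0,1]$, depending only on $n,\tau,K$, with the following property. For every $P$, $\gamma$ and $y$ such that

$$|y-x_\gamma(1)|\le c_1\delta\int_{z_\gamma}\rho_P^\tau, \tag{3.18}$$

there is an $a'\in\mathbf A$ under which $\gamma$ ends at $y$. It has the same running cost as $a$ and the same jets on $P$, and $\|a'-a\|_\tau\le\delta$.

**Proof:** Fix a finite smooth partition of unity on $[0,1]$ whose members are supported in intervals of length at most $1/(4dK)$. Let $b$ be given by Lemma 3.3. For some member $\chi(t)$, supported in $[t_-,t_+]\subset[0,1]$, we have $\int_{z_\gamma}\chi b\ge c\int_{z_\gamma}b$. Let $\varphi=c\delta\chi b$, with $c$ so small that $\|\varphi\|_\tau\le\delta$. Then

$$\delta\ge\mu\triangleq\int_{z_\gamma}\varphi\ge c\delta\int_{z_\gamma}\rho_P^\tau>0 .$$

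For $|v|\le1$, let $f_v=f+\varphi v$. Then $(f_v,\ell)\in\mathbf A$. The corresponding trajectory $x_v$ of $\gamma$ depends continuously on $v$, and for $t\in[t_-,t_+]$,

$$x_v(t)-x_\gamma(t)=\int_{t_-}^t[f_v(t',x_v,u)-f_v(t',x_\gamma,u)]\,dt'+v\int_{t_-}^t\varphi(z_\gamma(t'))\,dt'.$$

The first term is at most one quarter of the maximum of $|x_v-x_\gamma|$ on $[t_-,t_+]$. Hence this maximum is at most $4\mu/3$, and

$$|x_v(t_+)-x_\gamma(t_+)-\mu v|\le\mu/3. \tag{3.19}$$

Choose $c_1$ so that (3.18) implies $e^{dK}|y-x_\gamma(1)|\le2\mu/3$. Solve the unperturbed differential equation backward from $y$ at time 1. The solution stays within $2\mu/3<1/6$ of $x_\gamma$, and hence in $[0,1]^n$. Let $y_+$ be its value at $t_+$.

By (3.19), the map $v\mapsto v+(y_+-x_v(t_+))/\mu$ takes the cube $|v|\le1$ into itself. Brouwer's theorem gives a $v$ with $x_v(t_+)=y_+$. Since $f_v=f$ after $t_+$, we have $x_v(1)=y$. ■

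**Theorem 3.2:** Suppose that $\varepsilon\in(0,1)$ and that Assumption 3.1 holds. Then

$$N(a,\varepsilon)\le W(a,\varepsilon)\le C\,D(a,\varepsilon)\le C\,M(a,\varepsilon)\le C'\delta^{-2d/\tau}N(a,\varepsilon), \tag{3.20}$$

where $C$ and $C'$ depend only on $n,\tau,K,\eta$. In particular, Algorithm 3.1 makes at most $C'\delta^{-2d/\tau}$ times as many evaluations as any certified method makes on the same problem.

**Proof:** By Theorem 3.1(i), Algorithm 3.1, stopped when $\eta^k\le\varepsilon$, is a certified method. This gives the first inequality. The next two are (3.10) and (3.4).

Let $P$ be an $\varepsilon$-certificate of least cardinality. We claim that

$$c\delta^2\int_{z_\gamma}\rho_P^\tau\le R(\gamma)+\varepsilon\quad\text{for every }\gamma. \tag{3.21}$$

In case (i), let $a'=(f,\ell-\delta b)$, with $b$ from Lemma 3.3. Then $a'\in\mathbf A$, and $a'$ has the same jets as $a$ on $P$. Hence

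$$V_a(\xi)-\varepsilon\le V_{a'}(\xi)\le J(\gamma)-\delta\int_{z_\gamma}b,$$

which proves (3.21).

In cases (ii) and (iii), let $r\le\delta$ be the right side of (3.18), and let $Y$ be the closed ball of radius $r$ about $x_\gamma(1)$. By Lemma 3.4 and the definition of a certificate,

$$g(y)\ge V_a(\xi)-\varepsilon\quad\text{for all }y\in Y. \tag{3.22}$$

In case (ii), a minimizer of $g(y)+\frac\delta2|y-x_\gamma(1)|$ over $Y$ cannot be interior, because $g$ decreases at a rate of at least $\delta$ in the direction $-\operatorname{sign}\nabla g$. Hence $\min_Yg\le J(\gamma)-\delta r/2$. In case (iii), (3.22) shows that $Y$ misses the target, and so $\min_Yg=J(\gamma)-r$. In both cases (3.22) yields $\delta r/2\le R(\gamma)+\varepsilon$, which is (3.21).

Lemma 2.1, with $\kappa=c\delta^2$, now produces a mesh which satisfies (3.3a) and has at most $C\delta^{-2d/\tau}\#P$ cells. ■

**Remark 3.2:** Suppose instead that $U$ is a unit cube, and that the data are an $\mathbb R^{n+1}$-valued function of $\zeta=(t,x,u)$, or of $\zeta=(x,u)$, which is evaluated one point $\zeta$ at a time. Let (3.2) and (3.17) hold with smoothness measured jointly in $\zeta$. Then the same algorithm, with meshes and paths taken in the $\zeta$-cube, satisfies

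$$W(a,\varepsilon)\le C\,N(a,\varepsilon)\log(2/\varepsilon),$$

where $C$ now depends also on $\delta$ and on the dimension of $U$.

Indeed, Lemmas 3.1 to 3.3 and case (i) of (3.21) carry over with the same proofs. In place of Lemma 2.1, split $Q$ whenever $s(Q)^\tau>\varepsilon$ and $Q^+$ meets $P$. This mesh has at most $C\#P\log(2/\varepsilon)$ cells, and $s_T^\tau\le\rho_P^\tau+\varepsilon$ pointwise. After uniform splitting, it shows that Lemma 2.2 holds with $\rho_P^\tau+\varepsilon$ in (2.3) and an extra factor $\log(2/\varepsilon)$ in the conclusion. If $P$ is a least certificate, then (3.21) and (3.14) verify this form of (2.3) as long as $\varepsilon_k>\varepsilon$. ■

For comparison, the master algorithms in [Pol.1] retain the rate constant of a given local method. In Algorithm 3.1 the rate constant $\eta$ is chosen freely and the limit is the global optimal value. Under Assumption 3.1, the accumulated number of evaluations is also optimal at every iteration, up to a constant factor.

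## 4. PROBLEMS WITH A GROWTH PROPERTY

We now evaluate the numbers in (3.20) when $X_0=\{x_0\}$. Any random process gives a lower bound, and any mesh satisfying (3.3a) gives an upper bound. We identify a process with its control, and write $r_+\triangleq\max\{r,0\}$.

**Lemma 4.1:** (i) Let $0\le j\le n$ and $w>0$, and let $v$ be uniformly distributed in $[-w,w]^j\times\{0\}^{n-j}$. Suppose that, for a fixed curve $\bar x$, the curves $z_v(t)=(t,\bar x(t)+\min\{t,1-t\}v)$ are paths. Then, for every $P$,

$$\mathbb E\int_{z_v}\rho_P^\tau\ge c\,(w^j/\#P)^{\tau/(j+1)}. \tag{4.1a}$$

(ii) For every $a\in\mathbf A$, $D(a,\varepsilon)\ge c\varepsilon^{-1/\tau}$.

(iii) Suppose that there are a 1-Lipschitz curve $x^*$ and numbers $\nu>0$, $A\ge1$ such that $\int_0^1|x_u-x^*|^\nu dt\le A\,R(u)$ for every $u$. Then

$$M(a,\varepsilon)\le CA^{n/\nu}\,\varepsilon^{-1/\tau-n(1/\tau-1/\nu)_+}. \tag{4.1b}$$

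**Proof:** (i) Let $t\in[1/4,3/4]$. The probability that $z_v(t)$ is within $r$ of a given point is at most $(4r/w)^j$, and it is zero unless $t$ lies in an interval of length $2r$. Choose $r$ so that $2r(4r/w)^j\#P=1/4$. Then the expected time during which $\rho_P(z_v(t))\ge r$ is at least $1/4$, which gives (4.1a).

(ii) Apply (i), with $j=0$, to the path of a single control with $R(u)\le\varepsilon$.

(iii) Starting from $\{Z\}$, split a cell $Q$ whenever $s(Q)^\tau>\varepsilon+|x-x^*(t)|^\nu/A$ for some $(t,x)\in Q$. The resulting mesh satisfies (3.3a). A split cube has side $s>\varepsilon^{1/\tau}$ and meets the tube of radius $(As^\tau)^{1/\nu}$ about $x^*$. There are at most $Cs^{-1}(1+A^{1/\nu}s^{\tau/\nu-1})^n$ such cubes of side $s$. Summation over dyadic $s$ gives (4.1b). ■

The lower bound in (ii) has the order of the work of one integration of (3.1b) by a method of order $\tau$. We show next that, for a large class of nonconvex problems, this order is attained from almost every initial state. The link between a lower quadratic support of $V$ and regularity along optimal trajectories is known; see [Can.1]. The measure estimate below is the Alexandrov–Bakelman–Pucci contact set argument; see [Caf.1].

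**Theorem 4.1:** Suppose that $\tau\ge2$, that $a\in\mathbf A$, and that $\nabla g$ is $K$-Lipschitz. Suppose that $U$ is a compact convex set with nonempty interior in a Euclidean space, and that, for some $\alpha>0$, both $f$ and $\ell-\frac\alpha2|u|_2^2$ are affine in $u$. Then, for every $\omega\in(0,1)$, there is a subset of $[1/3,2/3]^n$ of measure at most $\omega$ such that, for every $x_0\in[1/3,2/3]^n$ outside it,

$$W(a,\varepsilon)\le C\omega^{-n/2}\varepsilon^{-1/\tau}\quad\text{for all }\varepsilon\in(0,1). \tag{4.2}$$

Here, and in the proof, $C$ may depend also on $U$ and $\alpha$.

**Proof:** Let $X=[1/3,2/3]^n$ and $\Omega=[1/4,3/4]^n$. The formulas (3.1a), (3.1b) define $J(y,u)$ and $V(y)$ for all $y\in\Omega$. Let $H=\ell+\langle p,f\rangle$, and let $p_u$ solve $-\dot p=\nabla_xH(t,x_u,p,u)$, $p(1)=\nabla g(x_u(1))$. Then $\nabla_yJ(y,u)=p_u(0)$. By Gronwall's inequality, $p_u$ is uniformly bounded, and there is an $L\in[1,C]$ such that $\nabla_yJ(\cdot,u)$ is bounded by $L$ and $L$-Lipschitz in the Euclidean norm, for every $u$.

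Fix $A\ge12L$, and put $L'=2A+L$. Let $\Gamma$ be the set of $x_0\in X$ for which there is a $p_0$ such that

$$V(y)\ge V(x_0)+\langle p_0,y-x_0\rangle-A|y-x_0|_2^2\quad\text{for all }y\in\Omega. \tag{4.3}$$

Since $V$ is $L$-Lipschitz, $|p_0|_2\le L$, and hence $\Gamma$ is closed.

*The initial costate.* Let $x_0\in\Gamma$. For every control $u$,

$$V(y)\le V(x_0)+R(u)+\langle p_u(0),y-x_0\rangle+\tfrac L2|y-x_0|_2^2. \tag{4.4}$$

Comparing (4.3) and (4.4) at $y=x_0+(p_0-p_u(0))/L'\in\Omega$, we obtain

$$|p_u(0)-p_0|_2^2\le2L'R(u). \tag{4.5}$$

Letting $R(u)\to0$, we see that $p_0$ is unique, and that (4.4) holds with $0$ and $p_0$ in place of $R(u)$ and $p_u(0)$.

*The measure of $\Gamma$.* Put $\psi=V+A|\cdot|_2^2$ and $q(x_0)=p_0+2Ax_0$. For $x_0\in\Gamma$ and $y\in\Omega$, we have shown that

$$0\le\psi(y)-\psi(x_0)-\langle q(x_0),y-x_0\rangle\le\tfrac{L'}2|y-x_0|_2^2 .$$

Let $x_1,x_2\in\Gamma$ and $q_i=q(x_i)$. The point $y=x_2+(q_1-q_2)/L'$ is within $L/A$ of the segment $[x_1,x_2]$, and so lies in $\Omega$. At this $y$, use the lower bound for $x_1$ and the upper bound for $x_2$. Adding the same inequality with the indices exchanged gives $|q_1-q_2|_2^2\le L'\langle q_1-q_2,x_1-x_2\rangle$. Thus $q/(2A)$ is Lipschitz on $\Gamma$, with Euclidean constant $1+L/(2A)$.

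Now let $\xi\in X$ be at distance at least $L/A$ from the boundary of $X$. A minimizer $x_0$ of $V(y)+A|y-\xi|_2^2$ over $\Omega$ lies within $L/A$ of $\xi$. It belongs to $\Gamma$, with $q(x_0)=2A\xi$. Hence

$$\operatorname{meas}\Gamma\ge(1/3-2L/A)^n(1+L/(2A))^{-n}\ge\operatorname{meas}X-C/A. \tag{4.6}$$

*Quadratic growth.* Let $x_0\in\Gamma$. For two controls $u,u'$, substitute $\ell=H-\langle p_u,f\rangle$ in both costs and integrate by parts. We have $\max_t|x_{u'}-x_u|\le C\|u'-u\|_{L_2}$, and $\nabla g$ and $\nabla_xH$ are Lipschitz. Hence

$$J(u')-J(u)\le\int_0^1[H(t,x_u,p_u,u')-H(t,x_u,p_u,u)]\,dt+C\|u'-u\|_{L_2}^2. \tag{4.7}$$

Let $\pi(t,x,p)$ be the minimizer of $H$ over $U$. It is the Euclidean projection onto $U$ of a function which is Lipschitz for bounded $p$, and so has the same property. Put $\bar u=\pi(t,x_u,p_u)$, and take $u'=u+s(\bar u-u)$, $s\in(0,1]$, in (4.7). By the strong convexity of $H$ in $u$,

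$$-R(u)\le-(s\alpha/2-Cs^2)\|u-\bar u\|_{L_2}^2 .$$

A small fixed $s$ gives $\|u-\bar u\|_{L_2}^2\le C\,R(u)$.

Therefore, for every $u$, the pair $(x_u,p_u)$ satisfies one and the same Lipschitz system,

$$\dot x=f(t,x,\pi(t,x,p)),\qquad-\dot p=(\nabla_xH)(t,x,p,\pi(t,x,p)),$$

up to a residual whose $L_1$ norm is at most $C\sqrt{R(u)}$. By (4.5), its initial value is within $C\sqrt{A\,R(u)}$ of $(x_0,p_0)$. Gronwall's inequality yields

$$\max_t|x_u-x_{u'}|\le C\sqrt A\,\big(\sqrt{R(u)}+\sqrt{R(u')}\big).$$

Hence the trajectories of a minimizing sequence converge uniformly to a curve $x^*$, and $\max_t|x_u-x^*|^2\le CA\,R(u)$ for every $u$.

Lemma 4.1(iii), with $\nu=2\le\tau$, gives $M(a,\varepsilon)\le CA^{n/2}\varepsilon^{-1/\tau}$ for all $x_0\in\Gamma$. In view of (4.6), (3.4) and (3.10), the choice $A=C/\omega$ completes the proof. ■

**Example 4.1:** Let $\dot x=u\in[-1/12,1/12]^n$, $x_0=(1/2,\dots,1/2)$, $g=0$, and $\ell=\sum_i(x_i-1/2)^\nu$, with $\nu$ a positive even integer. Let $\mathbf B$ consist of all affine functions of $u$, and let $K$ be so large that Assumption 3.1(i) holds with $\delta=1/12$. Then $N(a,\varepsilon)$ is of the exact order

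$$\varepsilon^{-1/\tau-n(1/\tau-1/\nu)_+}. \tag{4.8}$$

The upper bound is Lemma 4.1(iii), with $x^*\equiv x_0$. The lower bound follows from Lemma 4.1(ii), and from Lemma 4.1(i) with $\bar x\equiv x_0$, $j=n$ and $w=\varepsilon^{1/\nu}/12$, for which all regrets are at most $n\varepsilon$. If $\ell=0$, the choice $w=1/12$ shows that the worst case order $\varepsilon^{-d/\tau}$ is attained.

For comparison, consider the tube formed by all $\varepsilon$-optimal trajectories. An excursion from $x_0$ to $x$ and back at full speed costs at most $C|x-x_0|^{\nu+1}$. Hence, for $t\in[1/4,3/4]$, the tube contains a ball of radius $c\varepsilon^{1/(\nu+1)}$. When $\tau=\nu=2$, covering it with cells of side $\varepsilon^{1/2}$ takes at least $c\varepsilon^{-1/2-n/6}$ cells. Algorithm 3.1 uses only $O(\varepsilon^{-1/2})$ evaluations. ■

## 5. PROBLEMS WITH A REACHABLE TARGET

In the linear convergence theorem for optimal control in [Pol.1], the end points converge to the minimizer of $g$. This situation is excluded by cases (ii) and (iii) of Assumption 3.1. We now show that, without a further hypothesis such as the Gramian bound used there, the exclusion is necessary.

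**Theorem 5.1:** Let $n\ge2$ and $U=[-1/12,1/12]^{n-1}$, and let $\mathbf B$ consist of the pairs $(F,0)$ with $F$ affine in $u$. Let $X_0=\{x_0\}$, $x_0=(1/2,\dots,1/2)$, and $g(x)=|x-x_0|$. Then, for every sufficiently small $\varepsilon$ and every deterministic certified method, there is an $a\in\mathbf A$ such that:

(i) $a$ satisfies (3.17) with $\delta=1/24$, and $V_a(x_0)=0$;

(ii) the method makes at least $c\varepsilon^{-n/\tau}$ evaluations on $a$;

(iii) $N(a,\varepsilon)\le C\varepsilon^{-1/\tau}$.

**Proof:** Let $a^0$ have the dynamics $f^0(t,x,u)=(u,-2\varepsilon)$, so that $V_{a^0}(x_0)=2\varepsilon$. For $v\in U$, let $u_v$ equal $v$ on $[0,1/2]$ and $-v$ afterward. Under $a^0$, every $u_v$ ends at distance $2\varepsilon$ from $x_0$. The corresponding paths have the form in Lemma 4.1(i), with $j=n-1$ and $w=1/12$.

Let $m=\lfloor c_2\varepsilon^{-n/\tau}\rfloor$. Let $P$ consist of the first $m$ points which the method evaluates on $a^0$, or of all of them if it stops sooner. By (4.1a), the path $z$ of some $u_v$ satisfies

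$$\int_z\rho_P^\tau\ge cm^{-\tau/n}\ge2\varepsilon/(c_1\delta),$$

provided that the constant $c_2$ is small enough. Lemma 3.4 gives data $a$, with the same jets as $a^0$ on $P$, under which $u_v$ ends at $x_0$. Since $\|a^0\|_\tau=1/12$ and $\|a-a^0\|_\tau\le1/24$, part (i) holds.

The method receives the same answers on $a$ and $a^0$ during its first $m$ evaluations. The two optimal values differ by $2\varepsilon$, so it cannot have stopped by then. This proves (ii).

Finally, let $z'$ be the path of $u_v$ under $a$, and let $P'=\{z'(i/m')\mid0\le i\le m'\}$. If $a'\in\mathbf A$ has the same jets as $a$ on $P'$, then Taylor's theorem gives $\|a'-a\|\le C(m')^{-\tau}$ along $z'$. By Gronwall's inequality, $0\le V_{a'}(x_0)\le C(m')^{-\tau}$. Thus $P'$ is an $\varepsilon$-certificate for some $m'\le C\varepsilon^{-1/\tau}$, which proves (iii). ■

Thus, for one and the same class of steering problems, a constant factor is attainable on the instances with margin which miss the target by more than $\varepsilon$. On those which reach it, every deterministic method sometimes loses a factor of order at least $\varepsilon^{-(n-1)/\tau}$.

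## 6. CONCLUSIONS

Under Assumption 3.1, finding the global optimal value of a control problem, together with a nearly optimal control, requires no more evaluations than verifying that value, up to a constant factor. The number required is the quantization number $D(a,\varepsilon)$, and one linearly converging discretization scheme attains it at all accuracies. This determines, problem by problem, how much adaptive discretization can save.

The results have three main limitations. They count evaluations rather than arithmetic, and so bear most directly on problems whose dynamics are expensive to evaluate. Our constants grow rapidly with the dimension and the Lipschitz bound. Finally, the lower bounds do not cover Monte Carlo methods which may err with positive probability.
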